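# A short proof of the weak convergence rate of recursive Gumbel kernel density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of Slaoui's theorem on the weak pointwise convergence rate of recursive Gumbel kernel estimators. We work under his assumptions: a bounded density with bounded derivative, and regularly varying stepsizes $\beta_n$ and bandwidths $h_n$, with a lower bound on $\lim n\beta_n$. One telescoping sum yields the bias, the variance and the limit law together. The published statement needs two corrections: its bias constants must be changed, and the normal limit requires $\beta_n/h_n\to0$ where the density is positive. The same sum gives uniform strong consistency on compact sets, from a bounded initial function, when $\beta_n\log n/h_n\to0$. We prove that each of these two conditions is necessary for its conclusion wherever the density is positive.

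## 1 Introduction

The Gumbel density, familiar from extreme value theory, has a nonzero mean. Used as a smoothing kernel, it therefore produces a bias of first order in the bandwidth. Slaoui [11] inserts this kernel into the stochastic approximation scheme of [7], which extends the recursive estimator of [13]. The main limit theorem of [11] says that the normalized error is asymptotically normal for small bandwidths and tends to a constant for large ones.

Two approaches to such results are standard. In the first, [7] and [11] expand the estimator as a weighted sum. They evaluate its bias, its variance and a higher moment sum by repeated use of a lemma on regularly varying weights. They then apply Lyapunov's theorem and combine the results over three ranges of the bandwidth exponent. Recently, [6] follows a similar plan, with the Toeplitz lemma and Lindeberg's theorem, for conditional distribution estimators.

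The second approach is Fabian's [3]. In the scalar form given by [8], it compares the characteristic function with an auxiliary sequence, whose limit is found by running the algorithm with Gaussian noise. A further comparison removes the varying coefficient and the initial value. Each stage uses Chung's lemma [1]. For quantitative Gaussian approximation of stochastic algorithms by Stein's method, see [5].

Our first aim is a simpler proof. We compare the cumulant generating function of the *uncentred* error directly with the quadratic polynomial that should be its limit. Passing from time $n$ to time $n-1$ moves the argument $t$ towards zero, and changes the difference of the two functions by at most $\varepsilon$ times the distance moved. The total distance is at most $|t|$, so the total change is at most $\varepsilon|t|$. No lemma on weighted sums, Chung's lemma, central limit theorem or prior computation of the estimator's bias and variance is needed. Both parts of the theorem are proved at once. Our second aim is to determine exactly when this theorem, and the uniform convergence theorem of [11], are valid.

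The closest earlier argument is that of [3, 8], where an error proportional to $|t|$ is already carried through a recursion for a transform. Comparison with a fixed point is the principle of the contraction method [9]. Cumulant generating functions of these estimators are used for large deviations in [10]. The passage from tail bounds to uniform convergence through a grid is classical, and [12] surveys consistency proofs.

Section 2 recalls the estimators and Section 3 states the results. Section 4 applies them to particular stepsizes, and Section 5 concludes. The proofs are in Appendix A.

## 2 Recursive Gumbel kernel estimators

The observations $X_1,X_2,\ldots$ are independent with common density $f$. The Gumbel kernel is $K(z)=\exp(-z-e^{-z})$. Both $K$ and $K'$ are bounded, $\int|z|K(z)\,dz<\infty$, and the substitution $u=e^{-z}$ gives

$$\int K(z)\,dz=1,\qquad \int zK(z)\,dz=\gamma_0,\qquad \int K^2(z)\,dz=\frac14,$$

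where $\gamma_0$ is Euler's constant. Starting from a nonrandom function $f_0$, the estimators are defined by

$$f_n(x)=(1-\beta_n)f_{n-1}(x)+\beta_nZ_n(x),\qquad Z_n(x)=\frac1{h_n}K\Big(\frac{X_n-x}{h_n}\Big).\tag{1}$$

## 3 Assumptions and main results

Stepsizes and bandwidths are taken from the class of Galambos and Seneta [4].

**Definition 1.** A positive nonrandom sequence $(v_n)$ belongs to $\mathcal{GS}(\gamma)$ if

$$\frac{v_{n-1}}{v_n}=1-\frac{\gamma+o(1)}{n}.\tag{2}$$

The assumptions are those of [11].

**(A1)**
- *i)* $(\beta_n)\in\mathcal{GS}(-\beta)$, where $1/2<\beta\le1$.
- *ii)* $(h_n)\in\mathcal{GS}(-a)$, where $0<a<1$.
- *iii)* $n\beta_n$ has a limit, possibly infinite, larger than $\min\{a,(\beta-a)/2\}$.

**(A2)** $f$ is differentiable, and $f$ and $f'$ are bounded.

We write $\xi=\lim(n\beta_n)^{-1}$. The main result is Theorem 1 of [11], in corrected form.

**Theorem 1 (Weak pointwise convergence rate).** *Assume (A1)–(A2) and fix $x\in\mathbb R$.*

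1. *Suppose that $\beta_n^{-1}h_n^3\to c\in[0,\infty)$. If $f(x)>0$, suppose also that $\beta_n/h_n\to0$. Then*
$$\sqrt{\beta_n^{-1}h_n}\,\big(f_n(x)-f(x)\big)\xrightarrow{\mathcal D}\mathcal N\left(\frac{\sqrt c\,\gamma_0f'(x)}{1-a\xi},\ \frac{f(x)}{4\,(2-(\beta-a)\xi)}\right).$$
*The mean is read as $0$ when $c=0$, and a normal law with variance $0$ is a point mass.*

2. *Suppose that $\beta_n^{-1}h_n^3\to\infty$. Then*
$$\frac{f_n(x)-f(x)}{h_n}\xrightarrow{\mathbb P}\frac{\gamma_0f'(x)}{1-a\xi}.$$

The same method proves the corrected form of Theorem 2 of [11].

**Theorem 2 (Uniform convergence).** *Assume (A1)–(A2) and $\beta_n\log n/h_n\to0$. For every compact set $\mathcal C$ on which $f_0$ is bounded,*
$$\sup_{x\in\mathcal C}|f_n(x)-f(x)|\to0\quad\text{a.s.}$$

The two conditions on $\beta_n/h_n$ are absent from [11]. Both hold automatically when $a<\beta$, as is assumed in [7], and in particular when $\beta=1$. Neither can be weakened.

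**Proposition 1 (Necessity of the bandwidth conditions).** *Assume (A1)–(A2) and $f(x)>0$.*

1. *If $\beta_n/h_n\not\to0$, the conclusion of Part 1 of Theorem 1 is false.*
2. *If $\beta_n\log n/h_n\not\to0$, then $\mathbb P\big(f_n(x)\to f(x)\big)=0$.*

**Remark 1.**

1. In [11], the mean in Part 1 is printed with the denominator $1-2a\xi$. The limit in Part 2 is printed as $c^{1/2}\gamma_0f'(x)/(2(1-2a\xi))$, although no finite $c$ exists in that case. These denominators belong to the second order kernels of [7]. The constants above agree with the bias formula (6) of [11].
2. Continuity of $f'$ at $x$ is used in the proofs of [11] but is not part of (A2). We do not need it, nor the tail condition on $f$ in Theorem 2 of [11].

## 4 Applications

### 4.1 Stepsizes of order $1/n$

The choice recommended in [11] is $\beta_n=1/n$ and $h_n=\kappa n^{-1/3}$ for a constant $\kappa>0$. Under (A2), Theorem 1 gives

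$$n^{1/3}\big(f_n(x)-f(x)\big)\xrightarrow{\mathcal D}\mathcal N\Big(\frac32\kappa\gamma_0f'(x),\ \frac{3f(x)}{16\kappa}\Big).$$

The factor $3/2$ can be checked directly, since $f_n=n^{-1}\sum_{k\le n}Z_k$ and $n^{-1}\sum_{k\le n}h_k\sim\frac32h_n$. The denominator $1-2a\xi$ would give $3$.

The choice $\beta_n=1/(2n)$, $h_n=n^{-1/2}$ also satisfies (A1). Here $c=0$ and $1-a\xi=0$, which explains the convention in Part 1. The limit in that part is $\mathcal N(0,f(x)/4)$.

### 4.2 Rapidly decreasing bandwidths

The sequences $\beta_n=n^{-2/3}$ and $h_n=n^{-3/4}$ satisfy (A1), with $c=0$. If $f$ is the standard normal density, all the hypotheses of Theorems 1 and 2 of [11] hold. By Proposition 1, both conclusions fail.

## 5 Conclusion

Under (A1)–(A2) and the necessary conditions on $\beta_n/h_n$, both convergence theorems follow from estimates for a single observation and one telescoping sum. The Gumbel kernel enters only through its positivity and the properties listed in Section 2.

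## A Proofs

We use the notation

$$W_n=Z_n(x)-f(x),\qquad \rho=\min\{a,(\beta-a)/2\},\qquad \lambda=1-\rho\xi.$$

The letter $C$ denotes constants independent of $n$, $x$ and $t$.

By (2), the exponents of $\mathcal{GS}$ sequences add under products and scale under powers. Summing logarithms in (2) gives $v_n=n^{\gamma+o(1)}$. Thus $\xi=0$ if $\beta<1$. If $\beta=1$, then $\rho>0$ and (A1) *iii)* reads $\xi<1/\rho$. In either case $\xi$ is finite and

$$\lambda>0,\qquad \frac1n=(\xi+o(1))\beta_n,\qquad \sum_n\beta_n=\infty.\tag{3}$$

For a single observation, (A2) gives $h_n|W_n|\le C$ and, by dominated convergence,

$$\begin{aligned}
h_n^{-1}\,\mathbb EW_n&=\int K(z)\,\frac{f(x+h_nz)-f(x)}{h_n}\,dz\to\gamma_0f'(x),\\
h_n\,\mathbb EW_n^2&=\int K^2(z)f(x+h_nz)\,dz+O(h_n)\to\frac{f(x)}4 .
\end{aligned}\tag{4}$$

The integrands are dominated by $\|f'\|_\infty|z|K(z)$ and $\|f\|_\infty K^2(z)$, so both left sides are also bounded uniformly in $n$ and $x$.

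We shall use the continuity theorem for moment generating functions [2]: *if $\mathbb Ee^{tU_n}$ and $\mathbb Ee^{tU}$ are finite and $\mathbb Ee^{tU_n}\to\mathbb Ee^{tU}$ for every $|t|\le1$, then $U_n\to U$ in distribution.*

The telescoping sum is the following.

**Lemma 1.** *Let $\Delta_n$ be real functions and $T_n$ positive numbers, for $n\ge N$. Suppose that for all $n>N$ we have $0\le r_n\le1$, $r_nT_n\le T_{n-1}$ and*
$$|\Delta_n(t)-\Delta_{n-1}(r_nt)|\le\varepsilon(1-r_n)|t|\qquad(|t|\le T_n).$$
*Then $|\Delta_n(t)|\le\varepsilon|t|+|\Delta_N(r_{N+1}\cdots r_n\,t)|$ for $n>N$ and $|t|\le T_n$.*

*Proof.* Put $t_n=t$ and $t_{k-1}=r_kt_k$. Then $|t_k|\le T_k$, so $|\Delta_k(t_k)-\Delta_{k-1}(t_{k-1})|\le\varepsilon(|t_k|-|t_{k-1}|)$. Sum over $N<k\le n$. ∎

### A.1 Proof of Theorem 1

*Normalization.* Set

$$(s_n,\,b,\,v)=\begin{cases}\big(\sqrt{\beta_n/h_n},\ \sqrt c\,\gamma_0f'(x),\ f(x)/4\big)&\text{in Part 1,}\\[2pt] \big(h_n,\ \gamma_0f'(x),\ 0\big)&\text{in Part 2.}\end{cases}$$

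Since $\beta_n^{-1}h_n^3=n^{\beta-3a+o(1)}$, we have $3a\ge\beta$ in Part 1, with equality if $c>0$, and $3a\le\beta$ in Part 2. Hence $(s_n)\in\mathcal{GS}(-\rho)$, and both parts assert that

$$U_n:=\frac{f_n(x)-f(x)}{s_n}\xrightarrow{\mathcal D}\mathcal N\Big(\frac b\lambda,\frac v{2\lambda}\Big).$$

(Convergence in distribution to a constant is convergence in probability.)

By (1), $U_n=r_nU_{n-1}+D_n$, where $D_n=\beta_nW_n/s_n$ is independent of $U_{n-1}$ and $r_n=(1-\beta_n)s_{n-1}/s_n$. Relations (2)–(4) give

$$1-r_n=(\lambda+o(1))\beta_n,\qquad \mathbb ED_n=(b+o(1))\beta_n,\qquad \mathbb ED_n^2=(v+o(1))\beta_n.\tag{5}$$

*One step.* Suppose that $\beta_n/h_n\to0$, which is automatic in Part 2. Then $|D_n|\le C\beta_n/(h_ns_n)=O(\sqrt{\beta_n/h_n})\to0$, so $\mathbb E|D_n|^3=o(\beta_n)$. Expand the exponential to second order and use $\log(1+u)=u+O(u^2)$. Uniformly for $|t|\le1$, we get

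$$\log\mathbb Ee^{tD_n}=\beta_n\Big(bt+\frac{vt^2}2\Big)+o(\beta_n)|t|.$$

The claimed limit law has cumulant generating function $L(t)=bt/\lambda+vt^2/(4\lambda)$. By (5), its increment has the same expansion:

$$L(t)-L(r_nt)=(1-r_n)\frac{bt}{\lambda}+(1-r_n^2)\frac{vt^2}{4\lambda}=\beta_n\Big(bt+\frac{vt^2}2\Big)+o(\beta_n)|t|.$$

Let $\Delta_n(t)=\log\mathbb Ee^{tU_n}-L(t)$. Each $U_n$ is bounded, so $\Delta_n$ is finite and continuous, with $\Delta_n(0)=0$. By independence and the last two displays,

$$\Delta_n(t)-\Delta_{n-1}(r_nt)=o(1-r_n)\,|t|\qquad\text{uniformly for }|t|\le1.\tag{6}$$

*Summation.* Given $\varepsilon>0$, Lemma 1 applies with $T_n=1$ and some $N$. Since $\sum(1-r_n)=\infty$, the product $r_{N+1}\cdots r_n$ tends to $0$. Hence $\limsup|\Delta_n(t)|\le\varepsilon$ for $|t|\le1$. So $\Delta_n(t)\to0$, and the continuity theorem gives the result.

There remains the degenerate case of Part 1 in which $f(x)=0$ and $\beta_n/h_n\not\to0$. Here $x$ minimizes $f$, so $b=v=0$, and $D_n\ge0$. Thus $\mathbb E|D_n|=o(\beta_n)$, and (6) holds for $\Delta_n(t)=t\,\mathbb E|U_n|$. The same summation gives $\mathbb E|U_n|\to0$. ∎

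### A.2 Proof of Theorem 2

The initial function contributes $f_0(x)\prod_{k\le n}(1-\beta_k)$ to $f_n(x)$. By (3) this tends to $0$ uniformly on $\mathcal C$, so we may take $f_0=0$. Fix $\varepsilon>0$ and set

$$r_n=1-\beta_n,\qquad T_n=\frac{5\log n}{\varepsilon},\qquad \Delta_n(t)=\log\mathbb Ee^{t(f_n(x)-f(x))}.$$

Then $\Delta_n(t)-\Delta_{n-1}(r_nt)=\log\mathbb Ee^{t\beta_nW_n}$. For $|t|\le T_n$ we have $|t\beta_nW_n|\le CT_n\beta_n/h_n\to0$. Since $|e^u-1-u|\le u^2$ for $|u|\le1$, the uniform bounds in (4) give, for large $n$,

$$\big|\mathbb Ee^{t\beta_nW_n}-1\big|\le C\beta_n|t|\Big(h_n+\frac{T_n\beta_n}{h_n}\Big)=o(\beta_n)|t|.$$

As $\beta_nT_n\to0$, the logarithm is also $o(\beta_n)|t|$, uniformly in $x$ and $|t|\le T_n$. Moreover $1-T_{n-1}/T_n=o(1/n)=o(\beta_n)$, so $r_nT_n\le T_{n-1}$ eventually. Lemma 1 therefore applies with an $N$ independent of $x$.

If $M$ is a nonrandom bound for $\|f_N-f\|_\infty$, then $|\Delta_N(t)|\le M|t|$. For all large $n$ and all $x$, it follows that

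$$|\Delta_n(\pm T_n)|\le(\varepsilon+Mr_{N+1}\cdots r_n)T_n\le2\varepsilon T_n .$$

Markov's inequality then gives

$$\mathbb P\big(|f_n(x)-f(x)|>3\varepsilon\big)\le2e^{-\varepsilon T_n}=2n^{-5}.$$

Choose an $n^{-3}$-net of $\mathcal C$ with $O(n^3)$ points. By the Borel–Cantelli lemma, almost surely $|f_n-f|\le3\varepsilon$ on this net for all large $n$.

Once $\beta_n\le1$, (1) gives $\|f_n'\|_\infty\le\max\{\|f_{n-1}'\|_\infty,\ h_n^{-2}\|K'\|_\infty\}$. Since $a<1$, we obtain $\|f_n'-f'\|_\infty=O(n^2)$, and passing from the net to $\mathcal C$ costs $O(1/n)$. Thus $\limsup_n\sup_{\mathcal C}|f_n-f|\le3\varepsilon$ almost surely. Let $\varepsilon\to0$ along a sequence. ∎

### A.3 Proof of Proposition 1

This subsection is not used in the proofs of the theorems.

*Part 1.* Once $\beta_n\le1$, (1) and $K\ge0$ give $f_n(x)\ge\min\{f_{n-1}(x),0\}$. Hence the sequence $f_n(x)$ has a nonrandom lower bound. Along a subsequence on which $h_n/\beta_n$ is bounded, so does $\sqrt{h_n/\beta_n}\,(f_n(x)-f(x))$. This excludes a normal limit with positive variance.

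*Part 2.* There are $B>0$ and an infinite set $S$ of integers such that $h_N\le B\beta_N\log N$ for $N\in S$. This forces $\beta\le a<1$. By (2), $\beta_n$ and $h_n$ eventually decrease and $n\beta_n$ eventually increases. After thinning $S$, we may assume that its elements are as large as needed, that the intervals $(N,2N]$ are disjoint, and that

$$\beta_N/2\le\beta_n\le\beta_N,\qquad h_n\le h_N\qquad(N\in S,\ N<n\le2N).$$

Choose $R>0$ with $\|f\|_\infty\int_{|z|>R}K\le f(x)/8$. Put $\theta=4R\|f\|_\infty$ and $A_n=\{|X_n-x|>Rh_n\}$. For large $n$,

$$\mathbb P(A_n)\ge1-\frac{\theta h_n}2\ge e^{-\theta h_n}\ge\frac12,\qquad \mathbb E[Z_n(x)\mid A_n]\le \frac{f(x)}4.$$

Let $\eta=(1-\beta)/(2\theta B)$. For each $N\in S$, take in $(N,2N]$ a family of $\lfloor N/m\rfloor=N^{1-\beta+o(1)}$ disjoint blocks of $m=\lfloor\eta/\beta_N\rfloor$ consecutive integers. Each block $I$ has weight $w_I=\sum_{n\in I}\beta_n\in[\eta/3,\eta]$. Define

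$$E_I=\Big\{\sum_{n\in I}\beta_nZ_n(x)\le \frac{w_If(x)}2\Big\}.$$

Markov's inequality, conditionally on $\bigcap_{n\in I}A_n$, gives

$$\mathbb P(E_I)\ge\tfrac12e^{-\theta mh_N}\ge\tfrac12N^{-(1-\beta)/2}.$$

The events $E_I$ are independent and their probabilities have infinite sum. Almost surely, infinitely many of them occur.

On the event $\{f_n(x)\to f(x)\}$, however, summing (1) over a block $I=(p,q]$ gives, as $p\to\infty$,

$$\sum_{n\in I}\beta_nZ_n(x)=f_q(x)-f_p(x)+\sum_{n\in I}\beta_nf_{n-1}(x)=w_If(x)+o(1).$$

Since $w_If(x)\ge\eta f(x)/3>0$, only finitely many $E_I$ occur on this event. It therefore has probability zero. ∎
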